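# A Short Proof of the Regret Bound for State Abstraction in Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation shrinks a lookahead tree by merging some of the random outcomes of each action. Hostetler, Fern, and Dietterich (2017) proved that the resulting error in the root action values is at most $\beta_\gamma(d)(p+\delta q)$. Here $\beta_\gamma(d)$ is the discounted depth, $p$ and $q$ measure how much merged states disagree about actions and values, and $\delta$ measures how inaccurately they are weighted. Their proof is a structural induction that compares two optimal value functions at every node.

This paper proves the theorem by regrouping a single sum. An abstract episode is a ground episode in which the state is redrawn within its class after each step, and the ground Bellman equation turns its expected return into an exact formula for the error. The formula also shows that overestimation is at most $\beta_\gamma(d)\delta q$, which halves the coefficient of $p$ in the bound on simple regret.

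## 1. Introduction

Online planners for Markov decision processes (MDPs), such as sparse sampling (Kearns, Mansour, & Ng, 2002) and UCT (Kocsis & Szepesvári, 2006), choose an action by growing a tree of possible futures. When actions have many outcomes, a limited budget buys only a shallow tree. Merging outcomes lets the planner look further ahead, but it also changes the problem being solved, and one would like to know by how much.

The main theorem of Hostetler, Fern, and Dietterich (2017, Theorem 1) answers this question. To prove it, they extend the claim to all abstract nodes and propagate the error upward from the leaves. Both of the value functions being compared contain a maximization at every level, and each level of the induction has to move these maxima past the averaging over merged states.

We avoid that work by fixing an abstract policy first and maximizing once, at the end. The return of a fixed abstract policy differs from the optimal ground value for two reasons. Its actions may be suboptimal, which never helps, and which costs a suitable policy at most $p$ per step. Its state is also redrawn after each transition, which changes the expected optimal value by at most $\delta q$ per step. Adding these effects over time gives the theorem. The redrawing view of aggregation (Bertsekas, 2012) and the summation technique (Kakade & Langford, 2002) are both known. Our contribution is to combine them into a proof of this bound.

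Section 2 sets out the definitions. Section 3 contains the complete proof, followed by some consequences. We compare it with earlier arguments in Section 4 and conclude in Section 5.

## 2. Background

We use the model of Hostetler et al. (2017). We let rewards depend on the action as well as the state, which includes their state-based rewards as a special case.

### 2.1 History MDPs

A *history* is a sequence $h=s_0a_0s_1\dots a_{t-1}s_t$ of states and actions. Its *length* is $t$, its *last action* is $a_{t-1}$, and its *parent* is its prefix of length $t-1$.

A *history MDP* $T=\langle\mathcal H,\mathcal A,P,R,\gamma,s_0\rangle$ has as its states a finite, prefix-closed set $\mathcal H$ of histories that start at $s_0$. It has a finite action set $\mathcal A$, rewards $R(h,a)\in[0,1]$, and a discount factor $\gamma\in[0,1]$. The transition probability $P(g|h,a)$ is zero unless $g$ has parent $h$ and last action $a$. With the remaining probability $1-\sum_g P(g|h,a)$, which equals $1$ at a leaf, the episode ends. The optimal values satisfy

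$$Q^*(h,a)=R(h,a)+\gamma\sum_{g\in\mathcal H}P(g|h,a)V^*(g),\qquad V^*(h)=\max_{a\in\mathcal A}Q^*(h,a).\tag{1}$$

We write $d$ for the greatest length of a history in $\mathcal H$, and $\beta_\gamma(d)=\sum_{t=1}^d\gamma^t$ for the *discounted depth*. (The formula displayed by Hostetler et al. has the summand $\gamma^d$. This is a misprint, as both their verbal definition and their proof use the sum given here.)

### 2.2 State Aggregation

An abstraction specifies which histories are merged and how the merged histories are weighted.

**Definition 1.** An *abstraction* of $T$ is a pair $\alpha=\langle\chi,\mu\rangle$. The first component is an equivalence relation on $\mathcal H$ under which $\{s_0\}$ is a class, and equivalent non-root histories have equivalent parents and the same last action. The second assigns to each class $H$ a probability distribution $\mu(H,\cdot)$ on $H$.

We denote the class of $h$ by $[h]$. Every non-root class has one parent class and one last action, so the classes form a tree. They are the states of the *abstract MDP* $T/\alpha$, whose rewards and transitions are

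$$\mathcal R_\mu(H,a)=\sum_{h\in H}\mu(H,h)R(h,a),\qquad \mathcal P_\mu(H'|H,a)=\sum_{h\in H}\mu(H,h)\sum_{g\in H'}P(g|h,a).\tag{2}$$

An *abstract policy* $\pi$ maps classes to actions. Let $\mathcal Q^\pi_\alpha(H,a)$ be the expected discounted return in $T/\alpha$ from taking $a$ in $H$ and following $\pi$ afterward. The optimal abstract action value is

$$\mathcal Q^*_\alpha(H,a)=\max_\pi\mathcal Q^\pi_\alpha(H,a).$$

As in any finite-horizon MDP, this is the same function as the solution of the Bellman optimality equations (Puterman, 1994, Ch. 4).

### 2.3 Consistency and Divergence

Two parameters describe the quality of the relation $\chi$.

**Definition 2.** For $p,q\ge 0$, the relation $\chi$ is *$(p,q)$-consistent* if each class $H$ has an action $a_H$ such that, for all $h,g\in H$,

$$V^*(h)-Q^*(h,a_H)\le p,\tag{3}$$

$$|V^*(h)-V^*(g)|\le q.\tag{4}$$

A third parameter describes the weights. Let $H$ be a class with parent $G$ and last action $b$, and suppose that $\mathcal P_\mu(H|G,b)>0$. Draw a history from $\mu(G,\cdot)$, apply $b$, and condition on arriving in $H$. The distribution of the result is the *exact update*

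$$W\mu(H,g)=\frac{\sum_{h\in G}\mu(G,h)P(g|h,b)}{\mathcal P_\mu(H|G,b)},\qquad g\in H.\tag{5}$$

**Definition 3.** The *divergence* of $\alpha$ is $\delta=\max_H\frac12\|\mu(H,\cdot)-W\mu(H,\cdot)\|_1$, where $H$ ranges over the classes for which (5) is defined. If there are none, $\delta=0$.

## 3. A Resampling Proof of the Regret Bound

We first prove the bound. We then show that its constants are exact and that the argument carries over to search graphs.

### 3.1 The Bound and Its Proof

The last inequality below is Theorem 1 of Hostetler et al. (2017). The asymmetric form is slightly stronger and takes no extra work.

**Theorem 1.** *Let $T$ be a history MDP whose longest history has length $d$. Let $\alpha=\langle\chi,\mu\rangle$ be an abstraction with divergence $\delta$ in which $\chi$ is $(p,q)$-consistent. Then every action $a$ satisfies*

$$-\beta_\gamma(d)(p+\delta q)\;\le\;\mathcal Q^*_\alpha(\{s_0\},a)-Q^*(s_0,a)\;\le\;\beta_\gamma(d)\,\delta q.\tag{6}$$

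*In particular, $|Q^*(s_0,a)-\mathcal Q^*_\alpha(\{s_0\},a)|\le\beta_\gamma(d)(p+\delta q)$.*

*Proof.* Fix an abstract policy $\pi$. Start from $H_0=\{s_0\}$, $h_0=s_0$, and $a_0=a$. For $t\ge1$, take a ground step and then redraw the history within its class:

$$g_t\sim P(\cdot|h_{t-1},a_{t-1}),\qquad H_t=[g_t],\qquad h_t\sim\mu(H_t,\cdot),\qquad a_t=\pi(H_t).$$

Rewards and values after the episode has ended count as zero, so that $V^*(g_{d+1})=0$. By (2), the classes $H_t$ form an episode of $T/\alpha$, and $\mathbb E\,R(h_t,a_t)=\mathbb E\,\mathcal R_\mu(H_t,a_t)$. Substituting for $R$ from (1) and regrouping by powers of $\gamma$ gives

$$\begin{aligned}
\mathcal Q^\pi_\alpha(\{s_0\},a)
&=\sum_{t=0}^d\gamma^t\,\mathbb E\big[Q^*(h_t,a_t)-\gamma V^*(g_{t+1})\big]\\
&=Q^*(s_0,a)+\sum_{t=1}^d\gamma^t\Big(\underbrace{\mathbb E\big[V^*(h_t)-V^*(g_t)\big]}_{\text{drift}}-\underbrace{\mathbb E\big[V^*(h_t)-Q^*(h_t,a_t)\big]}_{\text{loss}}\Big).
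\end{aligned}\tag{7}$$

A class $H$ can be entered only from its parent, by its last action. Hence, given $H_t=H$, the history $g_t$ has distribution $W\mu(H,\cdot)$, while $h_t$ has distribution $\mu(H,\cdot)$. By (4), $V^*$ stays within $q/2$ of some constant $m$ on $H$, so

$$\Big|\mathbb E\big[V^*(h_t)-V^*(g_t)\,\big|\,H_t=H\big]\Big|=\Big|\sum_{h\in H}\big(\mu(H,h)-W\mu(H,h)\big)\big(V^*(h)-m\big)\Big|\le 2\delta\cdot\frac q2 .$$

Thus every drift lies in $[-\delta q,\delta q]$.

The losses are nonnegative for every policy, so the sum in (7) is always at most $\beta_\gamma(d)\delta q$. For the policy $\pi(H)=a_H$ the losses are at most $p$ by (3), so the sum is at least $-\beta_\gamma(d)(p+\delta q)$. Maximizing over $\pi$ gives (6). □

The bound on simple regret follows by using each side of (6) once.

**Corollary 1.** *If $\hat a$ maximizes $\mathcal Q^*_\alpha(\{s_0\},\cdot)$, then $V^*(s_0)-Q^*(s_0,\hat a)\le\beta_\gamma(d)(p+2\delta q)$.*

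*Proof.* The lower bound in (6), applied to an optimal ground action, gives $V^*(s_0)\le\mathcal Q^*_\alpha(\{s_0\},\hat a)+\beta_\gamma(d)(p+\delta q)$. The upper bound gives $\mathcal Q^*_\alpha(\{s_0\},\hat a)\le Q^*(s_0,\hat a)+\beta_\gamma(d)\delta q$. □

The corresponding bound of Hostetler et al. (2017, Corollary 1) is $\beta_\gamma(d)(2p+2\delta q)$.

### 3.2 Tightness

Equation 7 is an identity, so equality holds in (6) whenever all the drifts and losses take their extreme values. This can be arranged.

**Proposition 2.** *Let $d\ge1$, let $\gamma,\delta\in[0,1]$, and let $p,q\ge0$ satisfy $2p+q\le1$. Each inequality in (6) is an equality for some history MDP and abstraction with these parameters.*

*Proof.* Appendix A.1. □

The example for the lower bound uses action-dependent rewards. When rewards depend only on the state, the loss at time $d$ is zero, and (7) lowers the coefficient of $p$ to $\beta_\gamma(d-1)$.

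### 3.3 Search Graphs

Hostetler et al. (2017, Section 7) note that their theorem does not cover abstractions that form a directed acyclic graph. Our proof used the tree structure only to identify the distribution of $g_t$, so it suffices to measure divergence on edges.

**Proposition 3.** *Consider a finite MDP whose states lie in layers $0,\dots,d$, where layer $0$ is $\{s_0\}$ and every transition leads to the next layer. Let $\chi$ be a $(p,q)$-consistent relation that merges states only within layers, and let $\mu$ assign a distribution to each class. Suppose that, whenever $\mathcal P_\mu(H|G,b)>0$, the distribution on the right side of (5) is within $\ell_1$ distance $2\delta$ of $\mu(H,\cdot)$. Then (6) holds.*

*Proof.* The derivation of (7) and the bounds on the losses are unchanged. To bound the drift, condition on $(H_{t-1},a_{t-1},H_t)=(G,b,H)$. Then $g_t$ has the distribution on the right side of (5) and $h_t$ has distribution $\mu(H,\cdot)$, so the same estimate applies. □

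## 4. Related Work

The bound originates with Hostetler, Fern, and Dietterich (2014). The form proved here is that of Hostetler et al. (2017, Appendix A.1), and we know of no later proof. Their argument defines a weighted error at every abstract node and action, and bounds it by induction on the tree. The inductive step splits the error in two. One part is handled by exchanging a maximum with an average, comparing two maxima, and applying the triangle inequality and the inductive hypothesis. The other is rewritten in terms of $W\mu$ and bounded by centering $V^*$ on each class.

We keep that last centering estimate, which is the standard bound on a difference of expectations by total variation distance. Equation 7 replaces the rest. No inductive hypothesis has to be formulated, no maximum is moved past an average, and optimal abstract values below the root never appear. The loss also keeps its sign, which is the source of the sharper upper bound.

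The process in our proof is the usual description of aggregation as a disaggregation step, a ground transition, and an aggregation step (Bertsekas, 2012, Section 6.5; Li & Bertsekas, 2025). Jiang (2025) studies the same sampling scheme for approximate belief states. Without its drift terms, (7) is the performance difference lemma of Kakade and Langford (2002), taken relative to an optimal policy. The same cancellation underlies potential-based reward shaping (Ng, Harada, & Russell, 1999).

Error bounds in terms of the variation of $V^*$ within classes go back to Tsitsiklis and Van Roy (1996), and Li and Bertsekas (2025) extend them using monotonicity of the aggregate Bellman operator. In that setting the action may depend on the ground state, so $p$ does not arise, and the bounds do not improve with the accuracy of the weights. Van Roy (2006) analyzes the benefit of well-chosen weights. The consistency conditions generalize exact criteria of Li, Walsh, and Littman (2006). Eberhard, Vernade, and Muehlebach (2026) study aggregations in which every class has a unique entrance distribution, a condition close to the case $\delta=0$ of Proposition 3.

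## 5. Summary and Future Work

We wrote the error of a fixed abstract policy exactly, as a discounted sum of drifts and losses. The theorem of Hostetler et al. (2017) follows by bounding these terms, and the same formula yields a smaller regret bound and an extension to layered graphs.

The terms of (7) are averages over the classes that a policy visits, whereas $p$, $q$, and $\delta$ are worst cases over the whole tree. It would be interesting to learn whether sample estimates of these averages can help a search algorithm decide which classes to refine.

## Appendix A. Proofs

### A.1 Proof of Proposition 2

**Proposition 2.** *Let $d\ge1$, let $\gamma,\delta\in[0,1]$, and let $p,q\ge0$ satisfy $2p+q\le1$. Each inequality in (6) is an equality for some history MDP and abstraction with these parameters.*

*Proof.* Choose $c\in[0,p]$ and $\theta,\theta'\in[0,1]$ with $|\theta-\theta'|=\delta$.

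**Construction.** The actions are $0$, $1$, and *pass*. Each of the $d$ transitions produces a pair of independent bits $(x,y)$, independently of the past and of the action, with $\Pr(x=1)=\theta$ and $\Pr(y=1)=1/2$. The set $\mathcal H$ contains all histories of length at most $d$ over these states and actions. The reward at the root is zero. At a history ending in $(x,y)$, *pass* earns $qx+c$, action $y$ earns $qx+2c$, and action $1-y$ earns $qx$. All rewards lie in $[0,1]$.

Merge all histories that have the same action sequence. Under $\mu(H,\cdot)$, let all the bits in the history be independent, with $\Pr(x=1)=\theta'$ and $\Pr(y=1)=1/2$ at every step.

**Parameters.** The distributions $\mu(H,\cdot)$ and $W\mu(H,\cdot)$ are products that differ only in the factor for the last $x$. The divergence is therefore $|\theta-\theta'|=\delta$.

The future does not depend on the current state or action, so $Q^*(h,a)-R(h,a)$ depends only on the length of $h$. It follows that *pass* loses at most $c\le p$ everywhere and that $V^*$ varies by at most $q$ within a class. The relation is thus $(p,q)$-consistent.

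**Values.** At each time $1,\dots,d$, the optimal ground policy earns $q\theta+2c$ in expectation, while every abstract action earns $q\theta'+c$. Hence

$$\mathcal Q^*_\alpha(\{s_0\},a)-Q^*(s_0,a)=\beta_\gamma(d)\big((\theta'-\theta)q-c\big).$$

Taking $c=p$ and $\theta'-\theta=-\delta$ attains the lower bound. Taking $c=0$ and $\theta'-\theta=\delta$ attains the upper bound. □
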